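\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\hh}{\mathcal{H}}
\newcommand{\mm}{\mathcal{M}}
\newcommand{\AL}{\mathrm{AL}}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\CL}{\mathrm{L}_{\mathfrak{P}}}
\newcommand{\RAA}{\mathrm{RAA}}
\newcommand{\PCA}{\mathrm{PCA}}

\title{Ambiguous Online Learning without Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In ambiguous online learning, the minimax number of mistakes is the rank of an optimal ``ambiguous shattered tree'', and the known optimal learner searches over such trees. We ask whether a single simple learner, which never inspects the hypothesis class, can be nearly minimax for each class individually. We show that it can. For every finite class $\hh$ and every horizon $N$, a restarted weighted vote is within a factor $O(\log|\hh|)$ of minimax. This ratio is optimal for such learners, while the minimax value itself is NP-hard to approximate within $|\hh|^{1-\delta}$. The proof replaces trees by sequences that we call ``ladders''. Ladders also govern the nonrealizable case. If $K\ge\log|\hh|$ labels may be outliers, they determine the minimax bound of every class up to an absolute constant, and there is an analogue for infinite classes. For any class of everywhere non-empty hypotheses in the $\tilde\Theta(\sqrt N)$ branch of Kosoy's trichotomy, the bound is $(2+o(1))\sqrt{\sigma KN}$ when $\log N\ll K\ll N$. Here, $\sigma$ is an integer invariant of the class.
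\end{abstract}

\section{Introduction}

In classical online learning, the Standard Optimal Algorithm is minimax, but it needs to know the whole hypothesis class. A majority vote only needs the current predictions of the hypotheses, and it makes at most $\log|\hh|$ mistakes. So, for a finite class, not much is lost by voting.

The comparison is much less clear in \emph{ambiguous online learning}, introduced by Kosoy \cite{kosoy}. There, a hypothesis assigns to every instance $x$ a set $h(x)$ of allowed labels. The learner predicts a set $\alpha$, observes a label $y$, and succeeds when
\[ y\in\alpha\subseteq h(x). \]
Failures of the inclusion are not observed, and the minimax number of mistakes can be as large as $|\hh|-1$. Kosoy gives two algorithms. The Ambiguous Optimal Algorithm (AOA) is minimax, but it optimizes over weighted trees of varying depth and arity. The Weighted Aggregation Algorithm (WAA) is a vote, but its guarantee only sees the size or Littlestone dimension of the class, and the lattice generated by its values. These can miss a lot:

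\begin{example}
\label{ex_roads}
A vehicle arrives at junctions $x\in\mathbb N$. At each one it either stops or takes one of $s$ exits. Exactly one exit in the network is closed, and a hypothesis says which. In the class $\hh_1$, this can be any exit of any junction. In the class $\hh_2$, it is either an exit of junction $0$ or the first exit of another junction. The two classes have the same cardinality, lattice and Littlestone dimension, and both have infinite ambiguous Littlestone dimension. Nevertheless, for $N\ge s$ rounds their minimax bounds are $\sqrt{sN}$ and $s+\sqrt N$ respectively, up to logarithmic factors.
\end{example}

This suggests the question that we study: \emph{is there one voting rule which nearly matches the AOA on every class and every horizon?} Such a rule would have to adapt to structure that it is never shown. The same question can be asked when the data is imperfect:

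\begin{example}
A text follows an unknown syntax, except for at most $K$ typos. Seeing a symbol once in some context no longer proves that it is legal there. A learner that trusts every observation may keep predicting an illegal symbol without ever finding out. A learner that waits for confirmation pays for many of the legal symbols repeatedly.
\end{example}

We answer the question positively, with and without such outliers. We associate with every class a sequence of integers $\ell(1)\le\ell(2)\le\dots$, its \emph{ladder profile}, whose definition involves no branching and no weights. Denote
\begin{equation}
\label{eq_phi}
\Phi(N,\kappa):=\max_{b\in\{1,2,\dots\}}\min\left(\frac Nb,\ \kappa\,\ell(b)\right).
\end{equation}
Every deterministic learner can be forced to make $\Phi(N,K+1)/4$ mistakes, and a restarted vote makes at most $256\,\Phi(N,K+\lceil\log|\hh|\rceil)$. Hence, the vote is optimal up to a logarithm in the realizable case, and up to an absolute constant once $K\ge\log|\hh|$. For infinite classes, the Littlestone dimension times a logarithm takes the place of $\log|\hh|$. With many outliers, ladders even give the leading constant in the middle branch of the trichotomy. In Example~\ref{ex_roads}, the two minimax bounds are then asymptotic to $2\sqrt{sKN}$ and $2\sqrt{KN}$.

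\subsection*{Related Work}

Kosoy \cite{kosoy} proves that the realizable minimax bound is $\Theta(1)$, $\tilde\Theta(\sqrt N)$ or $N$. She leaves open the nonrealizable case and the coefficient of $\sqrt N$, and our results bear on both. Our first algorithm is a modification of her WAA, which in turn descends from weighted majority \cite{lw}. The main new ingredient is the analysis, which turns any bad run of the vote into a strategy that defeats \emph{every} learner on the same class.

Apple tasting \cite{hll,raman} is essentially the special case with two labels, one of which is always allowed. The closest results to ours are those of Chase and Mehalel \cite{cm}. They show that deterministic apple tasting with $K$ outliers has minimax bound $\Theta_\hh(K)$, $\Theta(\sqrt{KN})+\tilde\Theta_\hh(\sqrt N)$ or $\Theta(N)$. They already use weights that grow with unobserved mistakes, and an adversary that plays in blocks. We treat arbitrary multivalued classes, compare with the minimax value at every horizon with no class-dependent constants, and identify the leading constant. Devale, Phillips and Ramaswami \cite{devale} bound mistakes by a star number times a logarithm in a variant of apple tasting where the learner orders the instances.

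Joshi et al.\ \cite{joshi} and Pour, Mansouri and Ben-David \cite{pour} study multivalued hypotheses when the learner only has to name one allowed label. There, $\log|\hh|$ mistakes always suffice in the realizable case. Our second algorithm borrows from \cite{joshi} the idea of paying for weight increases with the weight of contradicted hypotheses. Its use of a supermajority is related to the tradeoff between mistakes and abstentions in \cite{szb}.

Ladders combine the eluder dimension \cite{rvr,li} across instances with the star number \cite{hy} within an instance. The coloring in Lemma~\ref{lem_extract} is a version of the pigeonhole argument of Russo and Van Roy \cite{rvr}. The Ramsey argument in Lemma~\ref{lem_sym} follows the comparison of eluder dimension, star number and thresholds by Li et al.\ \cite{li}.

Section~\ref{sec_setting} fixes the setting, Section~\ref{sec_inv} introduces ladders and Section~\ref{sec_main} states the results. Sections~\ref{sec_raa} and~\ref{sec_pca} present the two algorithms. Section~\ref{sec_lower} shows what cannot be improved. The appendices contain the proofs.

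\section{Setting}
\label{sec_setting}

Let $X$ be a set of instances, $Y$ a finite set of labels and $\hh\subseteq\{X\to2^Y\}$ a hypothesis class. We say that $h$ \emph{allows} $y$ at $x$ when $y\in h(x)$, and \emph{forbids} it otherwise. As in \cite{kosoy}, $h(x)=\emptyset$ means that $x$ cannot appear when $h$ is true. We write $[n]:=\{0,\dots,n-1\}$, and $\log$ has base $2$.

A \emph{learner} is a mapping $A:(X\times Y)^*\times X\to2^Y$. On a trace $(x_t,y_t)_{t<N}$, it produces the prediction $\alpha_t$ from the earlier rounds and $x_t$. Round $t$ is a \emph{mistake relative to $h$} when $y_t\notin\alpha_t$ (overconfidence) or $\alpha_t\not\subseteq h(x_t)$ (underconfidence). It is an \emph{outlier} for $h$ when $y_t\notin h(x_t)$. Every outlier is a mistake.

A trace is \emph{$K$-compatible} with $h$ when $h(x_t)\ne\emptyset$ for all $t$ and there are at most $K$ outliers. Let $\mm^A_\hh(N,K)$ be the maximal number of mistakes of $A$ relative to $h$, over all $h\in\hh$ and all traces of length $N$ that are $K$-compatible with $h$. The minimax mistake bound is
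\[ \mm^*_\hh(N,K):=\min_A\mm^A_\hh(N,K). \]
Both quantities are non-decreasing in $N$, since a trace can be extended by repeating an instance with an allowed label. The learner may depend on $K$, and this is unavoidable (see the end of Appendix~\ref{apx_lower}).

We assume throughout that $N\ge1$ and that two hypotheses take different non-empty values on some instance. (Otherwise there is nothing to learn.) Then there are $h,h',x,z$ with $h(x)\ne\emptyset$ and $z\in h'(x)\setminus h(x)$. Omitting $z$ can be a mistake relative to $h'$, and including it is a mistake relative to $h$. Hence $\mm^*_\hh(N,K)\ge1$.

We only consider deterministic learners. This loses at most a factor of $2$ against the expected mistakes of a randomized learner on a fixed trace. Indeed, predict the labels which the randomized learner includes with probability at least $1/2$. Whenever this errs, the randomized learner errs with probability at least $1/2$.

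For a finite class $\{h_i\}_{i<k}$, we call a learning algorithm \emph{blind} when its only information about the class is $k$ and, on each round, the list $(h_i(x_t))_{i<k}$.

We use the following notions from \cite{kosoy}.
\begin{itemize}
\item $\AL(\hh,N)$ is the maximal rank of an ambiguous shattered tree of depth at most $N$, and $\AL(\hh):=\sup_N\AL(\hh,N)$ is the ambiguous Littlestone dimension. All we need is that $\AL(\hh,N)=\mm^*_\hh(N,0)$ \cite[Theorem 4.1]{kosoy}.
\item $\Lambda(\hh)$ is the closure of $\{Y\}\cup\{h(x)\mid h\in\hh,x\in X\}$ under intersection.
\item $\CL(\hh)$ is the Littlestone dimension of $\hh$ as a class of partial functions with values in $2^Y\setminus\{\emptyset\}$. When the non-empty set $h(x_t)$ is revealed after each round, the Standard Optimal Algorithm (SOA) mispredicts this set at most $\CL(\hh)$ times (\cite{alon}; \cite[Theorem B.2]{kosoy}). If $\CL(\hh)=\infty$ then $\mm^*_\hh(N,0)=N$ \cite[Corollary 4.6]{kosoy}, so only the finite case is of interest.
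\end{itemize}

\section{Combinatorial Invariants}
\label{sec_inv}

\begin{definition}
A \emph{rung} of \emph{width} $s\ge1$ consists of an instance $x$, a \emph{base} label $y$, labels $z_0,\dots,z_{s-1}$ called \emph{pivots} and hypotheses $g_0,\dots,g_{s-1}\in\hh$ called \emph{witnesses}, such that for all $i,j<s$
\[ y\in g_j(x),\qquad z_i\in g_j(x)\iff i\ne j. \]
A hypothesis $h$ \emph{clashes} with the rung when $\{y,z_0,\dots,z_{s-1}\}\not\subseteq h(x)$.

A \emph{ladder} is a finite sequence of rungs in which no witness clashes with an earlier rung. Its \emph{length} is the number of rungs and its \emph{size} is the sum of their widths.
\end{definition}

A rung confronts the learner with $s$ dilemmas at once. If the learner omits a pivot, the adversary can show it. If the learner includes all the pivots, the adversary can show the base label, and every witness counts an unobserved mistake. The ladder condition says that the adversary can use up a rung without damaging the later ones.

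\begin{definition}
The \emph{ladder profile} $\ell(b)$ is the maximal size of a ladder of length at most $b$, and $\ell_\infty:=\sup_b\ell(b)$. Let $n_s$ be the supremum of the lengths of ladders whose rungs all have width $s$. The \emph{ladder width} $\sigma$ is the largest $s$ with $n_s=\infty$, or $0$ if there is none.
\end{definition}

\begin{proposition}
\label{prp_basic}
The following hold.
\begin{enumerate}
\item $\ell(a)\le\max(1,a/b)\,\ell(b)$ for all $a,b\ge1$.
\item $1\le\ell(1)\le\VC(\Lambda(\hh))\le|Y|$.
\item The witnesses of a ladder are distinct, and $\ell_\infty=n_1\le|\hh|$.
\item $\sigma=\lim_{b\to\infty}\ell(b)/b$. Moreover, $\sigma=0$ if and only if $\ell_\infty<\infty$.
\end{enumerate}
\end{proposition}

Both propositions of this section are proved in Appendix~\ref{apx_basic}.

\begin{example}
In Example~\ref{ex_roads}, every junction gives a rung. Its base label is ``stop'' and its pivots are the exits that might be closed. These rungs form a ladder in any order. Conversely, the witnesses of any rung at $x$ must close an exit of $x$. Hence, $\hh_1$ has $\ell(b)=sb$ and $\sigma=s$, whereas $\hh_2$ has $\ell(b)=s+b-1$ and $\sigma=1$.
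\end{example}

We also need a substitute for $\log|\hh|$ which applies to infinite classes. It is a weighted form of the experts of \cite{bps}.

\begin{definition}
A \emph{pattern} of length $t$ is a word $(x_r,h(x_r))_{r<t}$, where $h\in\hh$ and all the sets $h(x_r)$ are non-empty. An integer $\lambda\ge1$ is \emph{admissible} for horizon $N$ when there is a function $\pi$ from patterns of length at most $N$ to $[2^{-\lambda},1]$ with the following property. For every pattern $p$ of length less than $N$ and every $x\in X$, the values of $\pi$ on the patterns extending $p$ by one pair $(x,\beta)$ sum to at most $\pi(p)$.
\end{definition}

\begin{proposition}
\label{prp_prior}
Let $Q:=\max_x|\{h(x)\mid h\in\hh\}|\le|\Lambda(\hh)|$. Each of the numbers
\[ \lceil\log|\hh|\rceil,\qquad 2+\lceil\CL(\hh)\log((N+1)Q)\rceil \]
is admissible for horizon $N$ whenever it is finite.
\end{proposition}

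\section{Main Results}
\label{sec_main}

Our main theorem bounds the minimax value on both sides by the function $\Phi$ of equation \eqref{eq_phi}. The upper bound is attained by the Restarted Aggregation Algorithm (RAA) of Section~\ref{sec_raa}.

\begin{theorem}
\label{thm_main}
For every class $\hh$, all $N\ge1$ and $K\ge0$, and every $\lambda$ admissible for horizon $N$,
\[ \tfrac14\,\Phi(N,K+1)\le\mm^*_\hh(N,K)\le\mm^{\RAA}_\hh(N,K)\le256\,\Phi(N,K+\lambda). \]
\end{theorem}

(Proof in Appendices~\ref{apx_lower} and~\ref{apx_raa}.) Since $\Phi(N,c\kappa)\le c\,\Phi(N,\kappa)$ for $c\ge1$, this answers our question.

\begin{corollary}
\label{crl_ratio}
Under the same assumptions,
\[ \mm^{\RAA}_\hh(N,K)\le1024\,\frac{K+\lambda}{K+1}\,\mm^*_\hh(N,K). \]
In particular, one blind algorithm, which does not know $N$, makes at most $1024\lceil\log|\hh|\rceil\AL(\hh,N)$ mistakes on every finite class in the realizable case. For $K\ge\lambda$, the RAA is minimax up to an absolute constant, and $\mm^*_\hh(N,K)=\Theta(\Phi(N,K))$.
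\end{corollary}

When there are many outliers, we can be much more precise.

\begin{theorem}
\label{thm_sharp}
Fix $\hh$ with $\CL(\hh)<\infty$. Let $N\to\infty$, and let $K=K(N)$ satisfy $K/N\to0$ and $\lambda/K\to0$ for some admissible $\lambda=\lambda(N)$.
\begin{enumerate}
\item If $\sigma\ge1$ and no hypothesis takes the value $\emptyset$, then
\[ \mm^*_\hh(N,K)=(2+o(1))\sqrt{\sigma KN}. \]
\item If $\sigma=0$, then
\[ \ell_\infty-o(1)\le\frac{\mm^*_\hh(N,K)}K\le\ell_\infty+2\sqrt{\ell(1)\,\ell_\infty}+1+o(1). \]
\end{enumerate}
\end{theorem}

(Proof in Appendices~\ref{apx_lower}, \ref{apx_raa} and~\ref{apx_pca}.) The condition on $\lambda$ holds when $K/\log N\to\infty$. For finite $\hh$, it holds whenever $K\to\infty$. Since $\ell(1)\le|Y|$, the second part says that for a fixed label set each outlier costs $\ell_\infty+O(\sqrt{\ell_\infty})$ mistakes.

Next, we return to the realizable case and compare ladders with trees of unrestricted depth. Here, the logarithmic gap in Theorem~\ref{thm_main} can be narrowed.

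\begin{theorem}
\label{thm_al}
For every finite $\hh$,
\[ \ell_\infty-1\le\AL(\hh)\le\ell_\infty+\frac{2\,\ell_\infty\lceil\log|\hh|\rceil}{\log\bigl(1+\sqrt{\ell_\infty/\ell(1)}\bigr)}. \]
\end{theorem}

(Proof in Appendices~\ref{apx_lower} and~\ref{apx_pca}.) For fixed $Y$ and $\ell_\infty\ge2$, the upper bound is $O(\ell_\infty\log|\hh|/\log\ell_\infty)$. Proposition~\ref{prp_gap} shows that this is tight.

Ladders also tell us how quickly the mistakes can be forced. Kosoy \cite[Theorem 4.2]{kosoy} obtains a tree of rank $r$ and depth at most $r^2$ from a tree of rank $r^2$. In fact, no rank has to be lost.

\begin{theorem}
\label{thm_trim}
If $\AL(\hh)\ge r\ge1$, then $\AL(\hh,r^2)\ge r$.
\end{theorem}

Finally, the boundary between the first two branches of the trichotomy turns out to be the boundary of robustness to outliers.

\begin{corollary}
\label{crl_robust}
If $\CL(\hh)<\infty$, the following are equivalent: (a) $\AL(\hh)<\infty$; (b) $\sigma=0$; (c) there is a constant $C$ such that $\mm^*_\hh(N,K)\le CK+o(N)$, uniformly in $K$.
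\end{corollary}

(The last two statements are proved in Appendix~\ref{apx_trim}.) So, no class in the middle branch has a sublinear regret bound, even if each outlier excuses an arbitrary constant number of mistakes.

\section{Restarted Aggregation Algorithm}
\label{sec_raa}

Both of our algorithms use the following bookkeeping. Fix $K$, an admissible $\lambda$ and the corresponding $\pi$. A hypothesis \emph{survives} as long as the trace is $K$-compatible with it. It is \emph{live} on round $t$ when it survived the earlier rounds and $h(x_t)\ne\emptyset$.

Hypotheses with the same pattern on the instances seen so far are interchangeable, so we keep one representative of each pattern. Its \emph{weight} is the value of $\pi$ on the pattern, times a \emph{multiplier} which starts at $1$. When an instance arrives, each surviving pattern is replaced by its extensions, which inherit its multiplier. Therefore:
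\begin{itemize}
\item The total weight starts at $1$ or less, and only updates of the multipliers can increase it.
\item The total weight is at least $2^{-\lambda}$ times the multiplier of any surviving hypothesis.
\end{itemize}
For finite $\hh$ and $\lambda=\lceil\log|\hh|\rceil$, this amounts to giving every hypothesis the initial weight $1/|\hh|$.

A \emph{phase} has parameters $\epsilon,\eta\in(0,1/2]$ and an integer $U\ge1$. Each of its rounds goes as follows.
\begin{enumerate}
\item For every label $y$, compute the fraction $q_t(y)$ of the live weight that forbids $y$ at $x_t$.
\item Predict $\alpha_t:=\{y\in Y\mid q_t(y)\le\epsilon\}$. (If nothing is live, predict arbitrarily.)
\item Observe $y_t$. Set the multiplier of $h$ to $(1+\eta\epsilon)^{w(h)}(1-\eta)^{k(h)}$, where $w(h)$ is the number of mistakes relative to $h$ so far and $k(h)$ is the number of its outliers.
\item If some surviving $h$ has $w(h)\ge U$, end the phase.
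\end{enumerate}

The RAA runs phases $i=1,2,\dots$ with
\[ \eta=\tfrac12,\qquad\epsilon_i=2^{-i},\qquad U_i=4(K+\lambda)/\epsilon_i. \]
Every phase starts from scratch, with an empty trace and the entire class.

The algorithm never looks for a ladder. Ladders appear only in the analysis, where a completed phase certifies that a large one exists. For finite $\hh$ and $\lambda=\lceil\log|\hh|\rceil$, the RAA is blind, independent of $N$, and uses $O(|\hh||Y|)$ arithmetic operations per round.

\section{Pairwise Comparison Algorithm}
\label{sec_pca}

When $\ell_\infty<\infty$, it is better to compare labels with each other than with a fixed threshold. The Pairwise Comparison Algorithm (PCA) has parameters $R\ge1$ and $\eta\in(0,1)$. We also permit $\eta=1$ when $K=0$.

Let $W(y,z)$ be the weight of the live hypotheses that allow $y$ and forbid $z$ at the current instance. We say that $z$ \emph{dominates} $y$ when $W(z,y)>R\,W(y,z)$. Each round goes as follows.
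\begin{enumerate}
\item Predict the set $\alpha_t$ of undominated labels, and observe $y_t$.
\item Scale by $1-\eta$ the multiplier of each $h$ that forbids $y_t$.
\item If $y_t\notin\alpha_t$, choose a label $z_t$ that dominated $y_t$. Scale by $1+\eta R$ the multiplier of each $h$ that allows $y_t$ and forbids $z_t$.
\item If $y_t\in\alpha_t$, scale by $1+\eta/(\ell(1)R)$ the multiplier of each $h$ that allows $y_t$ and has $\alpha_t\not\subseteq h(x_t)$.
\end{enumerate}

\begin{theorem}
\label{thm_pca}
Let $D:=\lambda\ln2-K\ln(1-\eta)$, where the second term is $0$ if $K=0$. Then,
\[ \mm^{\PCA}_\hh(N,K)\le\ell_\infty\left(K+1+\frac D{\ln(1+\eta R)}\right)+K+\frac D{\ln\bigl(1+\eta/(\ell(1)R)\bigr)}. \]
\end{theorem}

(Proof in Appendix~\ref{apx_pca}.)

\section{Hardness and Additional Lower Bounds}
\label{sec_lower}

The propositions below are proved in Appendix~\ref{apx_more}. First, the logarithm in Corollary~\ref{crl_ratio} is the correct price of blindness.

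\begin{proposition}
\label{prp_blind}
For every blind algorithm and $n\ge1$, there is a class with $|\hh|=2^n$ and $\AL(\hh)=1$ on which the algorithm makes $n$ mistakes in $n$ realizable rounds.
\end{proposition}

Second, the gap between trees and ladders really is multiplicative.

\begin{proposition}
\label{prp_gap}
For all $m\ge2$ and $d\ge1$, there is a class with two labels, $\ell_\infty=m$, $|\hh|=m(md+1)^d$ and $\AL(\hh)\ge md$. If $d\le m$, then $\AL(\hh)=\Omega(\ell_\infty\log|\hh|/\log\ell_\infty)$.
\end{proposition}

Third, playing almost optimally is far easier than estimating the value of the game. The classical Littlestone dimension of a tabulated class can be computed in quasipolynomial time (see \cite{fl}). In contrast:

\begin{proposition}
\label{prp_np}
For every $\delta>0$, it is NP-hard to approximate $\AL(\hh)$ within a factor $|\hh|^{1-\delta}$, given the table of a finite class with two labels.
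\end{proposition}

We close with the worst case over classes. Theorem~\ref{thm_main} and $\ell(b)\le b\,\ell(1)$ give
\[ \mm^*_\hh(N,K)\le256\sqrt{\ell(1)(K+\lambda)N}. \]
In \cite[Theorem 6.1]{kosoy}, the realizable bound $O(\PD(\hh)\sqrt{N\log|\hh|})$ is stated. The pivot dimension $\PD(\hh)$ is the least $p$ such that every member of $\Lambda(\hh)$ is the smallest member containing some set of at most $p$ labels. That statement needs a correction. Take a single instance $x$, $Y=\{0,1\}^s$ and $h_j(x)=\{y\mid y_j=0\}$ for $j<s$. Then $\PD(\hh)=1$, but the zero vector and the unit vectors form a rung of width $s$. So, $\mm^*_\hh(2s,0)\ge s-1$ by Lemma~\ref{lem_lower}. The proof in \cite{kosoy} selects pivots from a prediction which need not belong to $\Lambda(\hh)$. It is valid with $\VC(\Lambda(\hh))$ in place of $\PD(\hh)$, so the trichotomy is unaffected.

\section{Conclusion}

Ambiguous shattered trees give the exact minimax value, but ladders already give it up to the classical cost $\lambda$ of identifying a hypothesis. This is why a blind vote competes with the AOA on every class. With enough outliers the classical cost is absorbed, and ladders determine the value up to a constant. Several questions remain open:
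\begin{itemize}
\item For a fixed infinite class in the middle branch and $K=0$, Theorem~\ref{thm_main} leaves a gap of $\sqrt{\log N}$. This factor is sometimes present \cite{cm}. For which classes?
\item What is the exact cost per outlier when $\sigma=0$?
\item What replaces the constant $2$ in Theorem~\ref{thm_sharp} for randomized learners, or when empty values are permitted?
\item Can a polynomial-time learner that is given the table of $\hh$ achieve the ratio $o(\log|\hh|)$?
\end{itemize}

\appendix

\section{Properties of the Invariants}
\label{apx_basic}

A ladder remains a ladder when we delete a rung, or delete a pivot together with its witness (discarding rungs that have no pivots left). We use this repeatedly.

\begin{proof}[Proof of Proposition~\ref{prp_basic}]
For part 1, keep the $b$ widest rungs of a ladder.

For part 2, the standing assumption of Section~\ref{sec_setting} provides a rung of width $1$. Given any rung of width $s$ and $J\subseteq[s]$, the set $Y\cap\bigcap_{j\in J}g_j(x)\in\Lambda(\hh)$ contains exactly the pivots $z_i$ with $i\notin J$. Hence, the pivots are shattered.

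For part 3, witnesses of the same rung differ on its pivots. Witnesses of different rungs differ because only the earlier witness clashes with the earlier rung. Also, a rung of width $s$ can be split into $s$ consecutive rungs of width $1$ with the same instance and base. So, $\ell_\infty=n_1\le|\hh|$.

For part 4, a ladder has at most $n_{\sigma+1}<\infty$ rungs wider than $\sigma$. Therefore, $\sigma b\le\ell(b)\le\sigma b+|Y|n_{\sigma+1}$. The last claim follows from part 3.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp_prior}]
For finite $\hh$, let $\pi(p)$ be the fraction of hypotheses that produce $p$.

For the second number, give the empty pattern the value $1$. When $p$ is extended by $(x,\beta)$, multiply the value by $N/(N+1)$ if the SOA predicts $\beta$ on $x$ after $p$, and by $1/((N+1)Q)$ otherwise. These factors sum to at most $1$ over $\beta$. A pattern has at most $\CL(\hh)$ factors of the second kind, and $(N/(N+1))^N\ge1/4$.
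\end{proof}

\section{Extracting Ladders}
\label{apx_extract}

The two lemmas of this appendix convert a run of a learner into a ladder. The first one finds a rung in any round that is an unobserved mistake for some hypotheses.

\begin{lemma}
\label{lem_rung}
Let $x\in X$ and $y\in\alpha\subseteq Y$. Let $F\subseteq\hh$ be non-empty, with $y\in h(x)$ and $\alpha\not\subseteq h(x)$ for all $h\in F$. Then, there is a rung at $x$ with base $y$, pivots in $\alpha$ and witnesses in $F$, such that every $h\in F$ forbids some pivot.
\end{lemma}

\begin{proof}
Let $P\subseteq\alpha$ be minimal such that every $h\in F$ forbids some element of $P$. By minimality, for each $z\in P$ there is $g_z\in F$ that forbids $z$ and no other element of $P$. These are the pivots and witnesses.
\end{proof}

Rungs from different rounds need not form a ladder. However, if the labels of a rung lie inside the prediction, then the round is a mistake relative to every hypothesis that clashes with the rung. Witnesses with few mistakes therefore have few clashes, and we can remove these by thinning out the rounds.

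\begin{lemma}
\label{lem_extract}
Let $n,U\ge1$ be integers and $T\subseteq[n]$. Suppose that for each $t\in T$ we have a rung of width $s_t$, and that every witness clashes with fewer than $U$ of the rungs preceding its own. Then,
\begin{align}
\textstyle\sum_{t\in T}s_t&\le2eU\,\ell(\lceil n/U\rceil),\label{eq_ex1}\\
\textstyle\sum_{t\in T}s_t&\le\sigma n+BU,\label{eq_ex2}\\
|T|&\le U\ell_\infty.\label{eq_ex3}
\end{align}
Here, $B:=|Y|(\sigma+1)n_{\sigma+1}$ is finite and depends only on $\hh$.
\end{lemma}

\begin{proof}
Select each $t\in T$ independently with probability $1/U$, and let $J$ be the number selected. From the selected rungs, delete every witness that clashes with an earlier selected rung, together with its pivot. The result is a ladder of length at most $J$. Each of the $\sum_ts_t$ pivots appears in it with probability at least
\[ \frac1U\left(1-\frac1U\right)^{U-1}\ge\frac1{eU}. \]
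Denote $b:=\lceil n/U\rceil$. By Proposition~\ref{prp_basic}, the size of the ladder is at most $(1+J/b)\ell(b)$. Since $\mathbb E J\le b$, its expected size is at most $2\ell(b)$. This proves \eqref{eq_ex1}.

Now fix $s\ge1$. Keep the rungs of width at least $s$ and truncate them to width $s$. The witnesses of such a rung together clash with at most $s(U-1)$ earlier rungs. Hence, we can greedily color these rungs with $sU$ colors so that each color class is a ladder. It follows that
\[ |\{t\in T\mid s_t\ge s\}|\le sUn_s. \]
Taking $s=\sigma+1$ and using $s_t\le|Y|$ gives \eqref{eq_ex2}. Taking $s=1$ gives \eqref{eq_ex3}.
\end{proof}

\section{Ladders as Adversary Strategies}
\label{apx_lower}

Given a ladder and a \emph{quota} $c\ge1$, consider the following adversary. A pivot is \emph{open} until it has been shown $c$ times on its own rung. The \emph{current} rung is the first one with an open pivot, and the adversary presents its instance. If the prediction omits an open pivot of this rung, the adversary shows that pivot, and we call the round a \emph{hit}. Otherwise it shows the base label, and we call the round a \emph{wait}.

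A hit is a mistake relative to every hypothesis. A wait is a mistake relative to the witness of every open pivot of the current rung.

\begin{lemma}
\label{lem_lower}
For all $b\ge1$,
\[ \mm^*_\hh(N,K)\ge\min\left(\left\lfloor\frac N{b+1}\right\rfloor,\ (K+1)\ell(b)-1\right). \]
\end{lemma}

\begin{proof}
Let $U$ be the right hand side, and assume $U\ge1$. Against any learner, play a ladder of length at most $b$ and size $\ell(b)$ with quota $K+1$. Stop as soon as there are $U$ hits in total or $U$ waits on a single rung. Since $U<(K+1)\ell(b)$, an open pivot always remains. The play takes at most $U+bU\le N$ rounds.

At the end, let $g$ be the witness of an open pivot of the current rung. It does not clash with the earlier rungs, and it allows all the labels of its own rung except its pivot. That pivot was shown there at most $K$ times, so the trace is $K$-compatible with $g$. Either there were $U$ hits, or there were $U$ waits on the current rung. In both cases there are $U$ mistakes relative to $g$.
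\end{proof}

Recall that $\mm^*_\hh(N,K)\ge1$, and note that $\max(1,a-1)\ge a/2$ for every real $a$. Hence,
\[ \mm^*_\hh(N,K)\ge\tfrac12\min\left(\frac N{b+1},(K+1)\ell(b)\right)\ge\tfrac14\min\left(\frac Nb,(K+1)\ell(b)\right). \]
This is the lower bound of Theorem~\ref{thm_main}. Letting $N\to\infty$ in Lemma~\ref{lem_lower} shows that $\AL(\hh)\ge\ell_\infty-1$ for every class. Taking $b=\ell_\infty$ gives the lower bound in part 2 of Theorem~\ref{thm_sharp}.

For the exact constant in part 1, a witness must also stay valid \emph{after} its rung. Then it can count its own waits together with all the hits.

\begin{lemma}
\label{lem_sym}
Assume that $L:=\CL(\hh)<\infty$, that $\sigma\ge1$ and that no hypothesis takes the value $\emptyset$. Then, there are arbitrarily long ladders with all rungs of width $\sigma$, in which every witness clashes only with its own rung.
\end{lemma}

\begin{proof}
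Start with a very long ladder of rungs of width $\sigma$. Since $Y$ is finite, we can assume that all the rungs have the same base and the same list of pivots. Let $x_a$ and $g_{a,j}$ be the instance and witnesses of rung $a$. Color each pair $a<a'$ by the tuple $(g_{a,j}(x_{a'}),g_{a',j}(x_a))_{j<\sigma}$. There are finitely many colors. By Ramsey's theorem, we can pass to a subsequence of any prescribed length $n\ge2^{L+2}$ on which
\[ g_{a,j}(x_{a'})=\beta_j,\qquad g_{a',j}(x_a)=\gamma_j\qquad\text{for all }a<a'. \]
By the ladder condition, $\gamma_j$ contains the base and all the pivots. So, it is enough to show that $\beta_j=\gamma_j$.

For $a,a'<2^{L+1}$, the set $g_{2a,j}(x_{2a'+1})$ equals $\beta_j$ if $a\le a'$ and $\gamma_j$ otherwise. Both sets are non-empty. If they were different, binary search over $a$ would give a classical shattered tree of depth $L+1$, which is impossible.
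\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_sharp}, part 1, lower bound]
Let $K\ge1$. Play a ladder from Lemma~\ref{lem_sym} of length $N+1$ with quota $K$, for $N$ rounds. The trace is $K$-compatible with every witness.

Let $v$ be the number of hits and $u$ the maximal number of waits on a single rung. On that rung, some pivot was open during all $u$ waits, so its witness counts at least $u+v$ mistakes. Finishing a rung takes $\sigma K$ hits, so at most $1+v/(\sigma K)$ rungs are visited. Therefore, $N-v\le u(1+v/(\sigma K))$, which implies
\begin{equation}
\label{eq_uv}
(u+\sigma K)(v+\sigma K)\ge\sigma KN.
\end{equation}
Hence, $u+v\ge2\sqrt{\sigma KN}-2\sigma K$. The last term is negligible because $K/N\to0$.
\end{proof}

Inequality \eqref{eq_uv} also shows why the learner needs to know $K$. Take Example~\ref{ex_roads} with $s=1$, and add a hypothesis that allows everything. Every trace is now realizable, so a learner with $\tilde O(\sqrt N)$ realizable mistakes always has $v=\tilde O(\sqrt N)$. For $K=\lceil\sqrt N\rceil$ it then suffers $u=\tilde\Omega(N)$, whereas the minimax bound is $O(N^{3/4})$.

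\section{Mistake Bounds for RAA}
\label{apx_raa}

We follow the total weight through a phase. An overconfidence mistake cannot increase it, because a substantial fraction of the weight gets an outlier. In any other round, the increase is bounded in terms of the width of a rung. For the phase to end, the widths must add up to a lot, and Lemma~\ref{lem_extract} applies.

\begin{lemma}
\label{lem_phase}
If a phase with parameters $\epsilon,\eta,U$ ends after $n\le N$ rounds, then $n\ge U$ and
\[ U\ln(1+\eta\epsilon)\le\lambda\ln2-K\ln(1-\eta)+\eta\epsilon^2\min\bigl(2eU\ell(\lceil n/U\rceil),\ \sigma n+BU\bigr). \]
\end{lemma}

\begin{proof}
Clearly $n\ge U$. Consider a round $t$ of the phase.

If $y_t\notin\alpha_t$ then $q_t(y_t)>\epsilon$. The total weight is multiplied by at most $(1+\eta\epsilon)(1-\eta q_t(y_t))\le1$.

Suppose that $y_t\in\alpha_t$. The multipliers of hypotheses that forbid $y_t$ are scaled by $(1+\eta\epsilon)(1-\eta)\le1$. The only multipliers that grow are those of the set $F_t$ of live hypotheses with $y_t\in h(x_t)$ and $\alpha_t\not\subseteq h(x_t)$.

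Let $T$ be the set of rounds with $y_t\in\alpha_t$ and $F_t\ne\emptyset$. For $t\in T$, apply Lemma~\ref{lem_rung} to $F_t$, and let $s_t$ be the width of the resulting rung. Each pivot lies in $\alpha_t$, so at most an $\epsilon$ fraction of the live weight forbids it. Hence, $F_t$ carries at most an $\epsilon s_t$ fraction, and the total weight is multiplied by at most $1+\eta\epsilon^2s_t$.

At the end of the phase, some surviving hypothesis has $w(h)=U$ and $k(h)\le K$. Comparing the two bounds on the final weight, we get
\[ 2^{-\lambda}(1+\eta\epsilon)^U(1-\eta)^K\le\exp\Bigl(\eta\epsilon^2\sum_{t\in T}s_t\Bigr). \]

Let $g$ be a witness on round $t\in T$. It survived the earlier rounds and the phase did not end, so it has fewer than $U$ earlier mistakes. If $g$ clashes with the rung of an earlier round $r\in T$, then $\alpha_r\not\subseteq g(x_r)$, so $r$ is one of those mistakes. Therefore, \eqref{eq_ex1} and \eqref{eq_ex2} apply, and the claim follows by taking logarithms.
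\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}, upper bound]
Denote $\kappa:=K+\lambda$. Consider a phase of the RAA that ends after $n$ rounds, and let $b:=\lceil n/U\rceil$. We have $\eta=1/2$, $\epsilon U=4\kappa$ and $\ln(1+\epsilon/2)\ge(\epsilon/2)\ln2$. So, Lemma~\ref{lem_phase} gives
\[ 2\kappa\ln2\le\kappa\ln2+4e\kappa\epsilon\,\ell(b). \]
Since $4e/\ln2<16$, we get $1/\epsilon\le16\,\ell(b)$, that is, $U\le64\kappa\,\ell(b)$. Also, $n\ge U$ implies $b\le2n/U$, and hence $U\le2N/b$. We conclude that every completed phase has
\[ U\le64\,\Phi(N,\kappa). \]

Suppose that the trace is $K$-compatible with $h$. Then $h$ survives throughout each phase, so phase $i$ contains at most $U_i$ mistakes relative to $h$. If exactly $j\ge1$ phases are completed, the total is at most
\[ U_1+\dots+U_{j+1}\le4U_j\le256\,\Phi(N,\kappa). \]
If no phase is completed, the total is at most $\min(N,8\kappa)\le8\,\Phi(N,\kappa)$, because $\ell(1)\ge1$.
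\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_sharp}, part 1, upper bound]
Run a single phase without the stopping rule, with
\[ \epsilon:=\sqrt{K/(\sigma N)},\qquad\eta:=\sqrt{\lambda/K}. \]
Both tend to $0$. Suppose that this learner makes $U\ge1$ mistakes relative to a surviving hypothesis. Then, the phase with stopping parameter $U$ would end within $N$ rounds, so Lemma~\ref{lem_phase} applies. Use $\ln(1+\eta\epsilon)\ge\eta\epsilon(1-\epsilon)$ and $-\ln(1-\eta)\le\eta+\eta^2$, and divide by $\eta\epsilon$. This yields
\[ \bigl(1-(B+1)\epsilon\bigr)U\le\frac\lambda{\eta\epsilon}+\frac{(1+\eta)K}\epsilon+\epsilon\sigma N=(2+2\eta)\sqrt{\sigma KN}. \qedhere \]
\end{proof}

\section{Mistake Bounds for PCA}
\label{apx_pca}

Here the total weight never increases, and we build the ladder from the \emph{overconfidence} mistakes.

\begin{proof}[Proof of Theorem~\ref{thm_pca}]
On round $t$, let $G$ be the live weight that forbids $y_t$. Step 2 removes weight $\eta G$. If $y_t\notin\alpha_t$, step 3 adds
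\[ \eta R\,W(y_t,z_t)\le\eta\,W(z_t,y_t)\le\eta G. \]
If $y_t\in\alpha_t$, then Lemma~\ref{lem_rung} gives $P\subseteq\alpha_t$ with $|P|\le\ell(1)$ such that every hypothesis affected by step 4 forbids an element of $P$. No element of $P$ is dominated by $y_t$. So, the affected weight is at most
\[ \sum_{z\in P}W(y_t,z)\le\sum_{z\in P}R\,W(z,y_t)\le\ell(1)RG, \]
and step 4 adds at most $\eta G$. Hence, the total weight never exceeds $1$.

Suppose that a surviving $h$ has been affected $a(h)$ times by step 3 and $u(h)$ times by step 4. Its multiplier is at most $2^\lambda$, so
\begin{equation}
\label{eq_boost}
a(h)\ln(1+\eta R)+u(h)\ln\bigl(1+\eta/(\ell(1)R)\bigr)\le D.
\end{equation}

On a round with $y_t\notin\alpha_t$ we have $W(z_t,y_t)>0$, so some live $g_t$ allows $z_t$ and forbids $y_t$. This is a rung of width $1$ with base $z_t$, pivot $y_t$ and witness $g_t$. If $g_t$ clashes with the rung of an earlier such round $r$, then either $r$ is an outlier for $g_t$, or step 3 affected $g_t$ on round $r$. By \eqref{eq_boost}, there are at most $K+D/\ln(1+\eta R)$ such rounds. By \eqref{eq_ex3}, the number of overconfidence mistakes is at most $\ell_\infty(K+1+D/\ln(1+\eta R))$.

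Any other mistake relative to $h$ is an outlier or is counted by $u(h)$. Applying \eqref{eq_boost} again completes the proof.
\end{proof}

For both applications, set $R:=\sqrt{\ell_\infty/\ell(1)}\ge1$. Then, $\ell(1)R=\ell_\infty/R=\sqrt{\ell(1)\ell_\infty}$.

\begin{proof}[Proof of Theorem~\ref{thm_sharp}, part 2, upper bound]
Take $\eta:=\sqrt{\lambda/K}\to0$. Then $K\to\infty$ and $D=(1+o(1))\eta K$. The bound of Theorem~\ref{thm_pca} becomes $(\ell_\infty+\ell_\infty/R+1+\ell(1)R+o(1))K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_al}, upper bound]
Take $K=0$, $\eta=1$ and $\lambda=\lceil\log|\hh|\rceil$. Since $\log(1+a)\ge a$ on $[0,1]$, Theorem~\ref{thm_pca} bounds the mistakes at every horizon by
\[ \ell_\infty+\frac{\ell_\infty\lambda}{\log(1+R)}+\frac{\ell_\infty\lambda}R. \]
Finally, $R\ge\log(1+R)$ for $R\ge1$.
\end{proof}

\section{Forcing Mistakes Quickly}
\label{apx_trim}

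To prove Theorem~\ref{thm_trim}, we take a learner that is good for $r^2$ rounds and let it forget every round that could not have been a mistake. If it ever had to remember $r^2$ rounds, they would contain a ladder that defeats it.

\begin{proof}[Proof of Theorem~\ref{thm_trim}]
The case $r=1$ follows from the standing assumption. Let $r\ge2$, and suppose that some $A$ makes at most $r-1$ mistakes on realizable traces of length at most $r^2$.

First, $\ell_\infty\le r$. Otherwise there is a ladder with $r+1$ rungs of width $1$. Play it as in Lemma~\ref{lem_lower}, with $K=0$ and $U=r$. The play visits at most $r$ rungs, spends at most $r$ rounds on each, and forces $r$ mistakes, contrary to the choice of $A$.

Define a learner $A'$ which keeps a trace $\tau$, initially empty, and predicts $A(\tau,x)$. After observing $y$, it appends $(x,y)$ to $\tau$ if and only if the round is a mistake relative to some $g\in\hh$ with which the extended trace is $0$-compatible. Thus, $\tau$ is always realizable, and it contains every mistake of $A'$ relative to the true hypothesis.

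Suppose that $\tau$ reaches length $r^2$. At most $r-1$ of its rounds are overconfidence mistakes. Each other round, with prediction $\alpha$, gives a rung of width $1$: the base is $y$, the witness is $g$ and the pivot is any element of $\alpha\setminus g(x)$. This $g$ has at most $r-2$ earlier mistakes in $\tau$, so it clashes with at most $r-2$ earlier rungs. By \eqref{eq_ex3} with $U=r-1$, there are at most $(r-1)r$ such rounds. The length of $\tau$ is then at most $r^2-1$, a contradiction.

Hence, $\tau$ stays shorter than $r^2$, and $A'$ makes at most $r-1$ mistakes at every horizon. So, $\AL(\hh)<r$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{crl_robust}]
Suppose that $\sigma=0$. Theorem~\ref{thm_main} and Proposition~\ref{prp_prior} give $\mm^*_\hh(N,K)\le256\,\ell_\infty(K+O(\log N))$, which implies (c). For $K=0$ this bound is $o(\sqrt N)$, so Theorem~\ref{thm_trim} implies (a).

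Suppose that $\sigma\ge1$. Then (a) fails because $\AL(\hh)\ge\ell_\infty-1$. Also, $\ell(b)\ge b$. For $K=\lfloor N/b^2\rfloor$, Theorem~\ref{thm_main} gives $\mm^*_\hh(N,K)\ge N/(4b)$. Fixing $b>4C$ shows that (c) fails for any given $C$.
\end{proof}

\section{Proofs of the Additional Lower Bounds}
\label{apx_more}

\begin{proof}[Proof of Proposition~\ref{prp_blind}]
Start with $2^n$ indices and use a new instance $x_t$ on each round $t<n$. Give the value $\{0\}$ to half of the remaining indices, $\{1\}$ to the other half and $\emptyset$ to those already eliminated. Show a label $y_t\in\{0,1\}$ with $\alpha_t\ne\{y_t\}$, and eliminate the half that forbids it. All $n$ rounds are mistakes relative to the last remaining index. To make the hypotheses distinct, add for each index an instance where it has the value $\{0\}$ and all the others have $\emptyset$.

Consider the rule that predicts $\{y_t\}$ on $x_t$ and $\{0\}$ on the added instances. Every hypothesis has at most one non-empty value that differs from this rule. A learner that follows the rule, and corrects it after an observed mistake, errs at most once. Hence, $\AL(\hh)=1$.
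\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp_gap}]
Let $u:=md+1$, $X:=[m]\times[u^d]$ and $Y:=\{0,1\}$. For $(i,\theta)\in X$, define
\[ h_{i,\theta}(j,x):=\begin{cases}\{0,1\}&\text{if }j\ne i,\\ \{1\}&\text{if }j=i\text{ and }\theta\le x,\\ \{0\}&\text{if }j=i\text{ and }\theta>x.\end{cases} \]
Call $i$ the \emph{group} of $h_{i,\theta}$. A rung at $(i,x)$ has width $1$, its witness is in group $i$, and that whole group clashes with it. The other groups do not clash with it. Hence, $\ell_\infty=m$.

The adversary goes through the groups in order. In group $i$, it keeps an interval of unfalsified values of $\theta$, initially $[u^d]$. It splits the interval into $u$ equal parts and presents $(i,x)$ for the right endpoints $x$ of the first $u-1$ parts, from left to right. As long as the learner predicts $\{0,1\}$, it shows $0$. If this happens all $u-1$ times, any $\theta$ in the last part counts $md$ mistakes and we are done.

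Otherwise, the learner omits a label and the adversary shows it. An entire part remains unfalsified: the current part if the label is $1$, and the last part if it is $0$. The adversary continues with this part. In this way it forces $d$ overconfidence mistakes per group, and the remaining member of the last group realizes the whole trace. So, $\AL(\hh)\ge md$. For $d\le m$, we have $\log|\hh|=O(d\log m)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp_np}]
Given a graph, add an isolated vertex to it, and let $a$ be the independence number of the result. Let $X$ be its vertex set. For every vertex $v$, define $h_v(x)$ to be $\{1\}$ if $x=v$, $\emptyset$ if $x$ is adjacent to $v$, and $\{0,1\}$ otherwise. Each $v$ gives a rung with instance $v$, base $1$, pivot $0$ and witness $h_v$. The rungs of an independent set form a ladder, so $\AL(\hh)\ge a-1$.

Conversely, on instance $v$ predict $\{1\}$ if $h_v$ is unfalsified, and $\{0,1\}$ otherwise. This learner is never underconfident. A mistake at $v$ falsifies $h_v$, which was unfalsified until then. So, $v$ is neither equal nor adjacent to the vertex of any earlier mistake. Likewise, the vertex of the true hypothesis is neither equal nor adjacent to the vertex of any mistake. Hence, there are at most $a-1$ mistakes.

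Therefore, $\AL(\hh)=a-1$, which is the independence number of the original graph. By \cite{zuck}, for every $\delta>0$ it is NP-hard to approximate the independence number of an $n$-vertex graph within $n^{1-\delta}$.
\end{proof}

\end{document}
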